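# Recovering phylogenies from pattern probabilities with infinitely many colors: a generic obstruction and a uniqueness theorem

Claude

*Autonomous unpublished manuscript*

**Abstract:** For a Markov model on a phylogenetic tree with finitely many colors (states), the distribution of leaf patterns determines the tree, provided the root distribution is positive and the transition matrices are nonsingular and are not permutations. Unaligned sequences, repeat counts and quantitative traits require infinitely many colors. We show that the theorem then fails, if nonsingular is taken to mean injective. With countably many colors, a typical pattern distribution, in the sense of Baire category, is generated on *every* tree by continuous-time chains with edge-dependent rates and injective transition operators. All trees can also give the same distribution with continuous transition densities that are uniformly close to 1 and injective on all finite signed measures.

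We then restore the theorem, on any standard Borel color set, under one further condition: at each ancestral vertex, a generating algebra of bounded functions has bounded unbiased estimators from each child. As an application, the distribution of unaligned sequences determines the tree under arbitrary context-dependent and edge-dependent substitutions, insertions and deletions. This requires bounded indel lengths, a root distribution of full support, and an explicit bound on the rates along each edge.

## 1 Introduction

Statistical methods of tree reconstruction depend on different trees producing different distributions of data. Steel, Hendy and Penny [18] surveyed this inversion problem and examined how little needs to be assumed about the substitution process. For any finite number of colors the answer is very little. The process may be nonstationary and irreversible, and may differ on every edge, as long as its transition matrices are nonsingular and nontrivial.

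Many characters have no finite set of colors. When insertions and deletions occur, the color of a vertex is a whole sequence, of any length. Gene copy numbers, microsatellite lengths, allele frequencies and body measurements are further examples. Determinants are no longer available, but nonsingularity has a natural replacement, namely injectivity of the transition operators. One might expect the tree to remain recoverable under this assumption.

In section 2.1 we show that it does not. Theorem 2 shows that the failure is typical among continuous-time models with countably many colors. Theorem 3 shows that it persists under a much stronger form of injectivity. In section 2.2 we add a condition which holds automatically for nonsingular finite models. Under it, Theorem 5 recovers the tree and the joint distribution of its colors, up to renaming at interior vertices. Competing models need only be nonsingular. Section 3 verifies the condition for a class of sequence models with insertions and deletions, and for standard models of continuous characters.

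### 1.1 General formulation

**Coloring a tree.** Let $S$ be a set of $n\ge3$ species. A *phylogenetic tree* $T$ has leaf set $S$, and its other (*interior*) vertices have degree at least 3. An edge is *pendant* if it meets a leaf and *interior* otherwise. A *model* on $T$ assigns to each vertex $v$ a random color $X_v$ in a standard Borel space $C_v$, subject to the following condition.

**(A1)** For each interior vertex $v$, the colorings of the components of $T-v$ are conditionally independent given $X_v$.

The law of $(X_i)_{i\in S}$ is the *pattern distribution*.

To generate a model, place a root $\rho$ at an interior vertex or in the middle of an edge, and direct the edges away from it. Then color $\rho$ according to a distribution $\pi$ and apply a transition kernel $M_e$ along each edge $e$. A root that subdivides an edge is not counted as a vertex of $T$.

For vertices $u,v$ define $K_{uv}$ by
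$$(K_{uv}f)(X_u)=\mathbb E[f(X_v)\mid X_u].$$
Functions that agree almost surely are identified. By (A1), $K_{uw}=K_{uv}K_{vw}$ whenever $v$ lies on the path from $u$ to $w$. We call a model *nonsingular* if it also satisfies:

**(A2)** For each edge $\{u,v\}$, both $K_{uv}$ and $K_{vu}$ are injective on bounded functions. If the edge is interior, then $X_u$ and $X_v$ are not each a function of the other.

In a nonsingular model $K_{uv}$ is therefore injective for all pairs of vertices. With $c<\infty$ colors, each of positive probability at every vertex, (A2) says that $\det M_e\neq0$ on every edge and $\det M_e\ne\pm1$ on interior edges.

**Inversion.** Two models are *equivalent* if they have the same tree and their joint laws agree after the colors at each interior vertex are renamed by a Borel bijection between sets of full probability. Equivalent models have the same pattern distribution. The inversion problem asks for the converse, or at least for equality of the trees.

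### 1.2 Inversion with finitely many colors

**Theorem 1** ([4], [5], [13], [17]) *Two nonsingular models on a finite color set which have the same pattern distribution have the same tree, and are equivalent.*

The statement about the tree is due independently to Chang and Hartigan [5], Lake [13] and Steel [17], and rests on the additivity of the LogDet distance. The recovery of the matrices is due to Chang [4]. It is closely related to Kruskal's theorem on three-way arrays [12].

These arguments extend to infinite color sets at the leaves when the ancestral colors remain finite in number, or the operators have finite rank; see Allman, Matias and Rhodes [1] and Song et al. [16]. For three leaves and a continuous ancestral color, Hu and Schennach [9] gave a spectral argument based on injectivity, to which we return after Theorem 4. Fan and Roch [8] discuss injectivity for countable chains in connection with ancestral states.

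In the negative direction, Steel, Székely and Hendy [19] showed that unknown rate variation can make all trees give the same distribution. There the rate of a site is hidden at the leaves, so (A2) fails once the rate is made part of the ancestral color. The examples below satisfy (A2).

## 2 Classes of models and their inversion

### 2.1 The general model

#### 2.1.1 Continuous-time models

Take the colors to be $\mathbb N$, and fix a rooted tree. A *parameter* $\theta$ consists of a root distribution $\pi$ and a rate matrix $Q_e$ for each edge. The off-diagonal entries in each row of $Q_e$ are nonnegative and summable, and the row sums to zero. We require the chain to be nonexplosive, and let $M_e$ be its transition matrix at time 1.

Let $\Theta$ be the set of parameters, with the topology of $\ell_1$ convergence of $\pi$ and of each row of each $Q_e$. Let $\mathcal P$ be the space of distributions on $\mathbb N^S$ with the $\ell_1$ metric. Write $\Phi:\Theta\to\mathcal P$ for the map giving the pattern distribution. A set is *residual* if it contains a countable intersection of dense open sets, and *meagre* if its complement is residual.

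**Theorem 2** *There is a residual set $\mathcal R\subseteq\mathcal P$ with the following property. For every $P\in\mathcal R$ and every rooted phylogenetic tree on $S$, there is a parameter $\theta$ on that tree such that*

1. *$\Phi(\theta)=P$;*
2. *all root probabilities and all off-diagonal rates are positive;*
3. *all the operators $K_{uv}$ are injective on $L^2$.*

*In particular these models are nonsingular. On each rooted tree, the parameters which satisfy (2) and (3) and have pattern distribution in $\mathcal R$ form a residual subset of $\Theta$.*

Thus, for $n\ge4$, a typical nonsingular model on one tree is imitated exactly by a nonsingular model on every other tree. The prevalence of injectivity for a single pair of variables is familiar (see Andrews [2]). The additional point here is that typicality passes through $\Phi$.

**Proof** We use two standard facts [11]. A $G_\delta$ subset of a Polish space is Polish. A continuous image of a Polish space in a Polish space has the Baire property, and so is either residual or meagre in some nonempty open set.

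*Step 1: $\Theta$ is Polish and $\Phi$ is continuous.* Allow explosive rate matrices for the moment, and use the minimal chain. Then $M_e(x,y)$ is a sum, over finite paths from $x$ to $y$, of nonnegative continuous functions of $Q_e$. It is therefore lower semicontinuous, as are the row sums of $M_e$. These sums are at most 1, so the condition that they all equal 1 is a $G_\delta$ condition. Hence $\Theta$ is Polish.

On $\Theta$, the probability of each coloring of all the vertices is lower semicontinuous, and these probabilities sum to 1. If distributions $p_m,p$ satisfy $\liminf p_m\ge p$ pointwise, then $\|p-p_m\|_1=2\sum(p-p_m)^+\to0$. So the joint law of all the colors is continuous in $\theta$.

Call $\theta$ *finite* if $\pi$ has finite support $F$ and all nonzero rates are between colors of $F$. A basic open set restricts only $\pi$ and finitely many rows, so the finite parameters are dense.

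*Step 2: conditions (2) and (3) hold on a dense $G_\delta$ set $G\subseteq\Theta$.* Positivity of a given rate or root probability is an open and dense condition.

Next fix an ordered pair $u,v$ of adjacent vertices of the rooted tree, a color $a$ and an integer $s\geq1$. Consider the parameters for which some finitely supported $f$ satisfies
$$\mathbb E\big[(1_a-K_{uv}f)(X_u)^2\big]<1/s. \tag{1}$$
The left side is a sum over the values $x$ of $X_u$. Each term is continuous in the joint law and is at most $(1+\|f\|_\infty)^2\,\mathbb P[X_u=x]$. The sum is therefore continuous, and the set is open.

This set contains every finite parameter. Indeed, the joint law of $(X_u,X_v)$ is then an invertible $F\times F$ matrix, so the left side of (1) can be made zero.

Intersect all these sets. On the intersection, $K_{uv}$ has dense range in $L^2$ for all adjacent $u,v$, so its adjoint $K_{vu}$ is injective. Products along paths are then injective too. By (2), every pair of colors has positive probability at any two distinct vertices, which gives the second part of (A2).

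*Step 3: if $U\subseteq\Theta$ is open and nonempty, then the closure of $\Phi(U)$ has nonempty interior.* Choose a finite $\theta\in U$, with support $F$. There are a finite set $F'\supseteq F$ and $\eta\in(0,1)$ such that $U$ contains every parameter whose rows indexed by $F'$ are those of $\theta$, and whose root distribution is within $2\eta$ of $\pi$.

Let $R\in\mathcal P$ have finite support. Fix an integer $k$ and $\tau\in(0,1)$. For each pattern $\chi$ in the support of $R$, choose colors $z_{\chi,1},\dots,z_{\chi,k}$. These are to be all distinct, outside $F'$, and absent from every pattern in the support of $R$. Replace the root distribution by
$$(1-\eta)\pi+\eta\sum_\chi R(\chi)\,\delta_{z_{\chi,1}}.$$
On the edge entering leaf $i$, add the transitions
$$z_{\chi,1}\to z_{\chi,2}\to\cdots\to z_{\chi,k}\to\chi_i,$$
each with rate $k/(1-\tau)$. Change nothing else. The new parameter lies in $U$.

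If the root color lies in $F$, the process is unchanged. If it is $z_{\chi,1}$, then every non-leaf vertex has that color. On the edge entering $i$, the chain then reaches $\chi_i$ at a time with mean $1-\tau$ and variance at most $1/k$. Let $q$ be the largest exit rate in $\theta$. By Chebyshev's inequality, leaf $i$ has color $\chi_i$ with probability at least
$$\big(1-1/(k\tau^2)\big)e^{-2\tau q}.$$

Letting $k\to\infty$ and then $\tau\to0$ shows that $(1-\eta)\Phi(\theta)+\eta R$ lies in the closure of $\Phi(U)$. As $R$ varies, we find that this closure contains every $P\in\mathcal P$ with $P\ge(1-\eta)\Phi(\theta)$. Since $\Phi(\theta)$ has finite support, these $P$ form a neighborhood of it.

The same construction with $\eta=1$ shows that $\Phi(\Theta)$ is dense in $\mathcal P$.

*Step 4: conclusion.* By Step 3, the preimage of a closed nowhere dense set is nowhere dense. So preimages of meagre sets are meagre.

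Suppose $\Phi(G)$ is not residual. Then $\Phi(G)\cap O$ is meagre for some nonempty open $O$, and so $G\cap\Phi^{-1}(O)$ is meagre. But $\Phi^{-1}(O)$ is open and nonempty, and $G$ is residual. This contradicts Baire's theorem.

Let $\mathcal R$ be the intersection of the sets $\Phi(G)$ over the finitely many rooted trees. It is residual, and so is $G\cap\Phi^{-1}(\mathcal R)$ for each tree. □

**Remarks** (1) For $n\ge4$, no function of the joint law of two leaves can give, for every nonsingular model, a distance that is additive on the generating tree with positive interior edge lengths. Such a distance would determine the tree, by Buneman's theorem [3].

(2) A continuous function on $\mathcal P$ that vanishes on all the nonsingular models of one tree vanishes identically. So there are no nontrivial continuous phylogenetic invariants.

#### 2.1.2 Models with bounded densities

The proof of Theorem 2 uses rare colors that carry a great deal of information, and it gives injectivity only on $L^2$. Neither feature is the cause of the failure.

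**Theorem 3** *Let $\pi$ be a probability measure whose support $C$ is an infinite compact subset of $\mathbb R$, and let $0<\varepsilon<1$. There is a distribution $P$ on $C^S$ which is generated on every phylogenetic tree on $S$ by a model with the following properties.*

1. *Every vertex has distribution $\pi$.*
2. *The colors at the ends of each edge $e$ have a continuous joint density $k_e$ with respect to $\pi\otimes\pi$, and $|k_e-1|\le\varepsilon$.*
3. *No nonzero finite signed measure $\nu$ on $C$ satisfies $\int k_e(x,\cdot)\,\nu(dx)=0$ or $\int k_e(\cdot,y)\,\nu(dy)=0$.*

These models are nonsingular. The set $C$ may be an interval or a countable set. In the countable case the transition matrices are strictly positive, and are injective on summable row vectors and on bounded column vectors.

**Proof** Let $h_0=1,h_1,h_2,\dots$ be the orthonormal polynomials of $\pi$. Orient the edges of each tree $T$, with pendant edges pointing to the leaves. We look for densities
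$$k_e(x,y)=1+\sum_{a,b\ge1}A_e(a,b)\,h_a(x)h_b(y).$$
The arrays $A=(A_e)$ range over the Banach space $B_T$ with norm $\sum_{e,a,b}|A_e(a,b)|\,\|h_a\|_\infty\|h_b\|_\infty$. We write $A_j$ for the array on the pendant edge of leaf $j$.

Each $k_e$ integrates to 1 in either variable. If $\|A\|\le\varepsilon$, then $\prod_ek_e$ is the joint density of a model satisfying (1) and (2).

For any $A\in B_T$ and $\beta\in\{0,1,\dots\}^S$, put
$$F_\beta(A)=\int\prod_ek_e\prod_{i\in S}h_{\beta_i}(x_i),$$
integrating every vertex variable against $\pi$. These functions are continuous in $A$, and they determine the pattern distribution. We always have $F_0=1$, and $F_\beta=0$ if $\beta$ has exactly one nonzero entry.

For $m\in\{0,1,\dots\}^S$, say that $A$ has *format* $m$ if it has finitely many nonzero entries and $A_j(a,b)=0$ whenever $b>m_j$. In that case $F_\beta(A)=0$ unless $\beta\le m$. The *table* $F^m(A)$ lists the $F_\beta(A)$ for which $\beta\le m$ has at least two nonzero entries. Let $V_{m,N}$ be the finite-dimensional space of arrays of format $m$ with all indices at most $N$.

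For a leaf $j$ and an index $\beta$ on $S-\{j\}$, define a polynomial $g_{j,\beta}$ as follows. Delete leaf $j$ and its edge from the integral above, and integrate over all variables except that of the neighbor of $j$. Then $g_{j,0}=1$, and for $b\ge1$,
$$F_{(\beta,b)}(A)=\sum_{a\ge1}A_j(a,b)\,\langle h_a,g_{j,\beta}\rangle. \tag{2}$$
Call an array of format $m$ *$m$-regular* if, for each $j$, the polynomials $g_{j,\beta}$ with $\beta\le m$ are linearly independent.

*Step 1: for large $N$, the $m$-regular arrays are open and dense in $V_{m,N}$.* For each $j$, the Gram determinant of the $g_{j,\beta}$ is a polynomial in $A$. It suffices to find one array of format $m$, of any norm, where it is nonzero.

Compute the $g_{j,\beta}$ by working inward from the other leaves. Leaf $i$ supplies the independent polynomials $h_0,\dots,h_{m_i}$. Each edge applies a linear map that fixes 1 and acts on polynomials of mean zero by its array. This map can be chosen to carry a given finite-dimensional space of polynomials containing 1 isomorphically onto any other such space of the same dimension. On the pendant edge of $i$, only columns $b\le m_i$ are needed.

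At a vertex, the incoming polynomials are multiplied. If the incoming spaces have dimensions $d_1,\dots,d_t$, make the $l$-th space the span of
$$x^{rd_1\cdots d_{l-1}},\qquad 0\le r<d_l.$$
The products of these monomials are distinct, and so are independent on the infinite set $C$. Independence is thus preserved at every vertex, as required.

*Step 2: let $A$ be $m$-regular, and obtain $m'$ by increasing one entry $m_i$ by 1. For large $N$, the derivative of $F^{m'}$ on $V_{m',N}$ is surjective at $A$.* Order the leaves with $i$ last. Group the table entries by the last leaf $j$ at which their index is nonzero.

Entries in group $j$ do not depend on $A_l$ for leaves $l$ after $j$. Their indices are $(\beta,b)$ with $b\ge1$, $\beta\ne0$ and $\beta\le m$. By regularity, the corresponding $g_{j,\beta}$ are independent modulo constants. Once $N$ exceeds their degrees, (2) shows that the derivative of group $j$ with respect to $A_j$ is surjective. The derivative with respect to the pendant arrays is therefore block triangular, with surjective diagonal blocks.

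*Step 3: changing all the trees together.* A *state* consists of a format $m$ and an $m$-regular array $A^T$ for each tree $T$, all with the same table. One state is given by $m=0$ and $A^T=0$.

Suppose we are given a state, a format $m'$ as in Step 2, a tolerance $\delta>0$, a tree $T_0$ and an open set $H\subseteq B_{T_0}$. Suppose also that $A^{T_0}$ lies in the closure of $H\cap V_{m',N}$ for some $N$. We claim that there is a state of format $m'$ whose arrays are within $\delta$ of the old ones, and whose array for $T_0$ lies in $H$.

Take $N$ large. By Step 2, each $A^T$ has an open neighborhood $U_T\subseteq V_{m',N}$, of radius less than $\delta$, on which $F^{m'}$ is an open map. The new table entries vanish at every $A^T$. So $O=\bigcap_TF^{m'}(U_T)$ is an open set containing their common table.

By Step 1, for each $T$ the tables of $m'$-regular points of $U_T$ include a dense open subset of $O$. The tables of $m'$-regular points of $U_{T_0}\cap H$ include a nonempty open subset of $O$. These finitely many sets have a common element, which proves the claim.

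*Step 4: passage to the limit.* For each tree, each edge $e$, and each $a,s\ge1$, impose the requirement that some continuous $f$ satisfies
$$\Big\|\int k_e(\cdot,y)f(y)\,\pi(dy)-h_a\Big\|_\infty<1/s. \tag{3}$$
Impose also the same requirement with the variables of $k_e$ exchanged. There are countably many requirements, and each defines an open set $H$.

Each can be met by Step 3. For (3), put an arbitrarily small $t\ne0$ in row $a$ of a zero column $b$ of $A_e$, and take $f=h_b/t$. On an interior edge a zero column is always available. On the pendant edge of $i$, use the new column $m_i+1$. For the exchanged requirement, put $t$ in column $a$ of a zero row. On the pendant edge of $i$ this needs $a\le m_i$, which we arrange beforehand by applying Step 3 with $H$ the whole space.

Meet the requirements in turn. Choose the tolerances with sum less than $\varepsilon$, and decreasing so fast that each requirement, once met, holds in the limit. The arrays converge. The numbers $F_\beta$ agree across trees at every stage, and so they agree in the limit.

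Finally, suppose $\int k_e(x,\cdot)\,\nu(dx)=0$. By (3), $\nu$ annihilates every $h_a$ with $a\ge1$. Integrating against $\pi$ shows that it annihilates $h_0$. Hence $\nu=0$, by the Weierstrass theorem. The other direction is the same. □

With three leaves there is only one tree, but the ancestral color is not determined either.

**Theorem 4** *For $n=3$ there are two models with properties (1)–(3) of Theorem 3 and the same pattern distribution, such that no conditional distribution of $X_1$ given the central color in one model is such a conditional distribution in the other.*

**Proof** Run the construction on two copies of the three-leaf tree, starting from format $(2,0,0)$. In the first copy set $A_1(1,1)=A_1(2,2)=t$, and in the second set both entries to $2t$. Here $t>0$ is small, and all other entries are zero. Both arrays are regular and their tables are empty, so this is a state.

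The conditional means of $(h_1(X_1),h_2(X_1))$ trace out $t\Gamma$ and $2t\Gamma$, where $\Gamma=\{(h_1(x),h_2(x)):x\in C\}$. Since $h_2$ has mean zero, we have $h_2=w(h_1)$, where $w(r)=\alpha r^2+\gamma r-\alpha$ and $\alpha\ne0$. Now $w(2r)-2w(r)=\alpha(2r^2+1)$ never vanishes, so the compact sets $t\Gamma$ and $2t\Gamma$ are disjoint. The two sets of conditional means remain disjoint if the tolerances are small enough. □

**Remark** Take $\pi$ uniform on $[0,1]$. We obtain three variables that are conditionally independent given a fourth, with bounded densities and operators injective on $L^1$, in two inequivalent ways. Uniqueness is often asserted under such hypotheses, following [9], with the labels fixed by a functional that returns the hidden value from the conditional density of $X_1$. Here the two families of densities are disjoint, so one functional serves for both models. Injectivity alone therefore cannot support such an assertion, and we do not use one below.

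### 2.2 Models with an estimable algebra

For a finite square matrix, injectivity implies surjectivity. Every function of a parent's color then has an unbiased estimator based on the color of a child. We retain this property for an algebra of functions.

**(A3)** For some rooting of $T$, each interior vertex $u$ has an algebra $\mathcal A_u$ of bounded real Borel functions on $C_u$, containing the constants and generating the Borel sets, with the following property. For every child $v$ of $u$ and every $p\in\mathcal A_u$, there is a bounded $f$ with $K_{uv}f=p$.

No bound on $f$ in terms of $p$ is required, so smoothing kernels such as the heat kernel are allowed. The condition concerns single edges, and need not hold along paths.

**Theorem 5** *Let $X$ be a nonsingular model on $T$ that satisfies (A3). Let $X'$ be any nonsingular model, on a tree $T'$, with the same pattern distribution. Then $T'=T$ and the two models are equivalent.*

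The trees need not be binary, and the ancestral color sets of $X'$ are arbitrary. Theorem 1 is a special case. As in Chang [4], we recover an ancestral color from three directions. In place of diagonalization, we use the fact that the multiplication table of $\mathcal A_u$ is visible in the pattern distribution.

**Lemma** *Let $X,X'$ be nonsingular models with the same pattern distribution. Suppose leaves $1,2$ are adjacent to $u$ in $T$, and an algebra $\mathcal A$ as in (A3) can be estimated from each of them. Then $1,2$ have a common neighbor $u'$ in $T'$. After the colors at $u'$ are renamed, $(X'_{u'},(X'_i)_{i\in S})$ has the same law as $(X_u,(X_i)_{i\in S})$.*

**Proof** For $p\in\mathcal A$ and $i=1,2$, let $p_i$ be the bounded function with $K_{ui}p_i=p$. It is unique by (A2). So it is linear in $p$, and it equals 1 when $p=1$.

Let $Y$ denote the colors of the leaves other than $1,2$. By (A1), for $p,q\in\mathcal A$ and bounded $r$,
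$$\mathbb E[p_1(X_1)q_2(X_2)r(Y)]=\mathbb E[(pq)(X_u)r(Y)]=\mathbb E[(pq)_1(X_1)r(Y)]. \tag{4}$$
The outer terms involve only leaves, so they are also equal for $X'$.

Let $w$ be any interior vertex on the path from 1 to 2 in $T'$. Choose a leaf $j$ in a component of $T'-w$ that contains neither 1 nor 2. Put
$$L^i_w(p)=\mathbb E[p_i(X'_i)\mid X'_w].$$
Apply (4) to $X'$, with $r$ depending only on leaf $j$. By (A1), the bounded variable $L^1_w(p)L^2_w(q)-L^1_w(pq)$ has conditional mean zero given $X'_j$. It is a function of $X'_w$, so it vanishes by (A2).

Taking $p=1$ gives $L_w^1=L_w^2$. We call this linear map $L_w$. It satisfies
$$L_w(pq)=L_w(p)L_w(q),\qquad \mathbb E\,L_w(p)=\mathbb E\,p(X_u). \tag{5}$$

Choose $a_1,a_2,\ldots\in\mathcal A$ generating the Borel sets of $C_u$. The map $x\mapsto(a_m(x))_m$ is injective, so it is a Borel isomorphism onto a Borel subset of $\mathbb R^{\mathbb N}$ [11]. By (5), the sequences of bounded variables $(L_w(a_m))_m$ and $(a_m(X_u))_m$ have the same mixed moments, and hence the same law.

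There is therefore a function $W$ of $X'_w$, distributed as $X_u$, with $L_w(a_m)=a_m(W)$ for all $m$. Adding any $p\in\mathcal A$ to the sequence shows that $L_w(p)=p(W)$.

For $p\in\mathcal A$ and bounded $r$ we now have
$$\mathbb E[p(W)r(X'_j)]=\mathbb E[p_1(X'_1)r(X'_j)]=\mathbb E[p(X_u)r(X_j)]. \tag{6}$$
By the monotone class theorem, $(W,X'_j)$ has the law of $(X_u,X_j)$. So for $i=1,2$ and every bounded $f$,
$$\mathbb E[f(X'_i)r(X'_j)]=\mathbb E[(K_{ui}f)(X_u)r(X_j)]=\mathbb E[(K_{ui}f)(W)r(X'_j)].$$
Using (A2) again gives
$$\mathbb E[f(X'_i)\mid X'_w]=(K_{ui}f)(W). \tag{7}$$

If $Z$ is a bounded function of $X'_w$, then by (7), $Z-\mathbb E[Z\mid W]$ is orthogonal to every bounded function of $X'_1$. It vanishes by (A2). Hence $X'_w$ and $W$ are functions of each other.

Suppose the path from 1 to 2 contains adjacent interior vertices $w,z$, with $w$ nearer to 1. Then $L_z(p)=\mathbb E[L_w(p)\mid X'_z]$. By (5), both $L_z(p)$ and $L_w(p)$ have second moment $\mathbb E\,p(X_u)^2$, so they are equal. Thus $w$ and $z$ give the same variable $W$. It follows that $X'_w$ and $X'_z$ are functions of each other, contrary to (A2).

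The path therefore has just one interior vertex $u'$. Rename its color as $W$. Then $X'_1$, $X'_2$ and $Y'$ are conditionally independent given $W$. So (6) holds with $r(Y')$ and $r(Y)$, and $(W,Y')$ has the law of $(X_u,Y)$. By (7), the conditional laws at leaves 1 and 2 also agree. □

**Proof of Theorem 5** We use induction on $n$. Let $u$ be an interior vertex of $T$ farthest from the root. It has at least two children, and they are all leaves. Apply the lemma to two of them, say 1 and 2, and rename the colors at $u'$. For $n=3$ this completes the proof.

Let $n\ge4$. In $T$, replace leaves 1 and 2 by one leaf $*$, attached to $u$ and carrying a copy of $X_u$. If $u$ now has degree 2, suppress it, so that $*$ takes its place. Do the same at $u'$ in $T'$.

Both reduced models are nonsingular, and by the lemma they have the same pattern distribution. The first satisfies (A3), since the only kernel that may have been added is the identity. By induction, they have the same tree and are equivalent.

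Consider whether the colors of $*$ and its neighbor are functions of each other in the first reduced model. They are if $u$ had degree at least 4. They are not if $u$ had degree 3, because the third edge at $u$ was then interior. The same test applies to $u'$, and equivalence preserves its outcome. So $u$ was suppressed exactly when $u'$ was, and $T=T'$.

The conditional law of leaves 1 and 2 given the color of $*$ is the same in both models. The equivalence therefore extends to them. □

## 3 Applications

Three observations simplify the checking of (A2) for a rooted model.

- If the estimators in (A3) exist along an edge $(u,v)$, then $K_{vu}$ is injective. Indeed, a function in its kernel is orthogonal to the algebra, and so vanishes.
- If the root subdivides an edge, it suffices to check injectivity on the two halves.
- The second part of (A2) holds if no child's color is a function of its parent's. For a subdivided edge $\{u,v\}$, the colors $X_u,X_v$ are conditionally independent given $X_\rho$. So if $X_v$ were a function of $X_u$, it would be a function of $X_\rho$.

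### 3.1 Unaligned sequences with insertions and deletions

Let the colors be all finite words over a finite alphabet, and write $|x|$ for the length of $x$. Along each edge $e$, run for unit time a chain with rate matrix $Q_e=U_e+I_e\neq0$. Here $U_e$ and $I_e$ are rate matrices such that:

- $U_e$ preserves length, and its total rate out of $x$ is at most $\sigma_e(|x|+1)$;
- $I_e$ changes length by at most $b$, and its total rate out of $x$ is at most $\lambda_e(|x|+1)$.

Subject to these bounds, the rates may depend in any way on the whole word and on the edge. The chain is nonexplosive, since its exit rate after $k$ jumps is $O(k)$. A one-letter alphabet gives models of copy number and microsatellite length.

**Theorem 6** *Suppose that every word has positive probability at the root, and that on every edge*
$$2b\lambda_e\exp(2b\sigma_e)<1. \tag{8}$$
*Then the model is nonsingular. Among all nonsingular models, the joint distribution of its unaligned leaf sequences determines its tree, and determines the model up to equivalence.*

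For example, if $b=3$ and $\sigma_e=0.1$, then (8) holds for $\lambda_e\le0.09$. The condition does not restrict the size or depth of the tree.

Thatte [20] proved invertibility for the model of Thorne, Kishino and Felsenstein, and Daskalakis and Roch [6] gave sequence length bounds for a related indel process. In those models the sites evolve independently of their context. Theorem 6 assumes no such independence, and no stationarity or reversibility. It concerns the exact distribution only.

**Proof** Fix an edge and drop the subscript. Write $M_s$ for the transition matrix at time $s$. Every row and column of $Q$ has finite support, and $M_s'=M_sQ=QM_s$ entrywise [14].

We claim that for each word $y$ there are a bounded column vector $f$ and a summable row vector $\nu$ with
$$M_1f=1_y,\qquad \nu M_1=\delta_y. \tag{9}$$

The matrix $U$ is block diagonal with finite blocks, so $e^{-sU}$ is defined. Put
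$$\varphi_0(s)=e^{-sU}1_y,\qquad \varphi_m(s)=-\int_0^se^{-(s-r)U}I\varphi_{m-1}(r)\,dr .$$
Let $\ell_m=|y|+mb+1$. Both $\varphi_m$ and $I\varphi_{m-1}$ are supported on words with $|x|+1\le\ell_m$. On these words, the absolute row sums of $U$ and $I$ are at most $2\sigma\ell_m$ and $2\lambda\ell_m$. Induction gives
$$\|\varphi_m(s)\|_\infty\le e^{2\sigma\ell_ms}\,\frac{s^m}{m!}\prod_{j=1}^m2\lambda\ell_j .$$

At $s=1$, the ratio of successive bounds tends to $2b\lambda e^{2b\sigma}$, which is less than 1. So $f=\sum_m\varphi_m(1)$ converges uniformly. Also $\|I\varphi_m(s)\|_\infty\to0$, uniformly for $0\le s\le1$.

The partial sum $\psi_m=\varphi_0+\dots+\varphi_m$ has finite support. It satisfies $\psi_m(0)=1_y$ and $\psi_m'+Q\psi_m=I\varphi_m$. Differentiating $M_s\psi_m(s)$ therefore gives
$$M_1\psi_m(1)-1_y=\int_0^1M_sI\varphi_m(s)\,ds\longrightarrow0.$$
Hence $M_1f=1_y$.

For $\nu$, repeat the argument with row vectors, multiplication on the right and the $\ell_1$ norm. The same absolute row sums give the same bounds. This proves (9).

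Since $M_1(x,x)>0$ for all $x$, every word has positive probability at every vertex. The first equation of (9) gives (A3), with the algebra spanned by the constants and the finitely supported functions. If $g$ is bounded and $M_1g=0$, the second gives $g(y)=\nu M_1g=0$ for every $y$.

Finally, $Q\ne0$ implies that some row of $M_1$ has two positive entries, so the child's color is not a function of the parent's. The model is therefore nonsingular, and Theorem 5 applies. □

### 3.2 Bounded rates, continuous traits and allele frequencies

In the following cases no upper bound on the edge lengths is needed.

**Theorem 7** *Each model below is nonsingular and satisfies (A3). Among all nonsingular models, it is therefore determined up to equivalence by its pattern distribution. All parameters may vary between edges.*

1. *The colors are countable and the root distribution is positive. Each $M_e=\exp(Q_e)$, where $Q_e\ne0$ is a rate matrix with bounded exit rates.*
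2. *The colors are $\mathbb R^d$ and the root has a positive density. Along $e=(u,v)$ we have $X_v=B_eX_u+\xi_e$, where $B_e$ is invertible and the independent noise $\xi_e$ is nonconstant with a nowhere vanishing characteristic function.*
3. *The colors are $[0,1]$ and the root has a positive density. Each edge runs a neutral Wright–Fisher diffusion for a positive time, with both mutation rates positive.*

Case (2) includes Brownian motion, Ornstein–Uhlenbeck processes and all nondeterministic Lévy processes.

**Proof** In each case no child's color is a function of its parent's. It remains to check (A3), and injectivity of $M_e$ on bounded functions.

(1) The operator $\exp(-Q_e)$ inverts $M_e$ on bounded functions, and every color has positive probability at every vertex. Take the algebra of all bounded functions.

(2) Every vertex distribution is equivalent to Lebesgue measure. The kernel $M_e$ sends $e^{i\langle t,x\rangle}$ to a nonzero multiple of $e^{i\langle B_e^{\mathsf T}t,x\rangle}$. So the real trigonometric polynomials satisfy (A3).

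Suppose $f$ is bounded and $M_ef=0$ almost everywhere. Let $g$ be the convolution of the law of $-\xi_e$ with a Gaussian density. Then $f*g=0$, and $g$ is integrable with a nowhere vanishing Fourier transform. By Wiener's theorem [15], the translates of $g$ span a dense subspace of $L^1$. Hence $f=0$.

(3) The diffusion has a positive transition density and is reversible with respect to a beta distribution $\mu$. Its generator preserves the polynomials of degree at most $d$, for every $d$ (see [7]). On each of these spaces $M_e$ acts as a matrix exponential, and so bijectively. The polynomials therefore satisfy (A3).

Every vertex distribution is equivalent to $\mu$. If $f$ is bounded and $M_ef=0$ almost everywhere, reversibility gives $\int f\,M_ep\,d\mu=0$ for all polynomials $p$. Thus $f$ is orthogonal to all polynomials, and vanishes. □

## 4 Conclusion

For a finite transition matrix, nonsingularity means two things at once: distinct distributions remain distinct, and functions of the parent have unbiased estimators from the child. With infinitely many colors these properties separate. Injectivity alone does not determine the tree, and for typical parameters in the sense of Theorem 2 it does not exclude any tree. Unbiased estimation on a generating algebra restores uniqueness of both the tree and the ancestral model.

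Several questions remain. The models of Theorem 2 use a different rate matrix on each edge, and for $n\geq4$ their rates must be unbounded, by Theorem 7. We do not know whether the same failure can occur with one unknown rate matrix throughout the tree, or whether condition (8) can be removed from Theorem 6. Theorems 5–7 concern exact distributions, and give no bound on the amount of data needed.

## References

[1] E. S. Allman, C. Matias and J. A. Rhodes, Identifiability of parameters in latent structure models with many observed variables, *Ann. Statist.* 37 (2009) 3099–3132.

[2] D. W. K. Andrews, Examples of $L^2$-complete and boundedly-complete distributions, *J. Econometrics* 199 (2017) 213–220.

[3] P. Buneman, The recovery of trees from measures of dissimilarity, in *Mathematics in the Archaeological and Historical Sciences*, Edinburgh University Press (1971) 387–395.

[4] J. T. Chang, Full reconstruction of Markov models on evolutionary trees: identifiability and consistency, *Math. Biosci.* 137 (1996) 51–73.

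[5] J. T. Chang and J. A. Hartigan, Reconstruction of evolutionary trees from pairwise distributions on current species, in *Computing Science and Statistics: Proc. 23rd Symposium on the Interface* (1991) 254–257.

[6] C. Daskalakis and S. Roch, Alignment-free phylogenetic reconstruction: sample complexity via a branching process analysis, *Ann. Appl. Probab.* 23 (2013) 693–721.

[7] S. N. Ethier and T. G. Kurtz, *Markov Processes: Characterization and Convergence*, Wiley (1986).

[8] W.-T. L. Fan and S. Roch, Necessary and sufficient conditions for consistent root reconstruction in Markov models on trees, *Electron. J. Probab.* 23 (2018).

[9] Y. Hu and S. M. Schennach, Instrumental variable treatment of nonclassical measurement error models, *Econometrica* 76 (2008) 195–216.

[10] J. L. Thorne, H. Kishino and J. Felsenstein, An evolutionary model for maximum likelihood alignment of DNA sequences, *J. Mol. Evol.* 33 (1991) 114–124.

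[11] A. S. Kechris, *Classical Descriptive Set Theory*, Springer (1995).

[12] J. B. Kruskal, Three-way arrays: rank and uniqueness of trilinear decompositions, with application to arithmetic complexity and statistics, *Linear Algebra Appl.* 18 (1977) 95–138.

[13] J. A. Lake, Reconstructing evolutionary trees from DNA and protein sequences: paralinear distances, *Proc. Natl. Acad. Sci. USA* 91 (1994) 1455–1459.

[14] J. R. Norris, *Markov Chains*, Cambridge University Press (1997).

[15] W. Rudin, *Functional Analysis*, 2nd ed., McGraw-Hill (1991).

[16] L. Song, H. Liu, A. Parikh and E. Xing, Nonparametric latent tree graphical models: inference, estimation, and structure learning, arXiv:1401.3940 (2014).

[17] M. Steel, Recovering a tree from the leaf colourations it generates under a Markov model, *Appl. Math. Lett.* 7 (1994) 19–23.

[18] M. Steel, M. D. Hendy and D. Penny, Reconstructing phylogenies from nucleotide pattern probabilities: a survey and some new results, *Discrete Appl. Math.* 88 (1998) 367–396.

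[19] M. A. Steel, L. A. Székely and M. D. Hendy, Reconstructing trees when sequence sites evolve at variable rates, *J. Comput. Biol.* 1 (1994) 153–163.

[20] B. D. Thatte, Invertibility of the TKF model of sequence evolution, *Math. Biosci.* 200 (2006) 58–75.
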